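\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\setlist[enumerate]{label={(\arabic*)}}

\begin{document}

\title{Computable learners from winning strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbari and Harrison-Trainor showed that a natural hypothesis class which is
PAC-learnable and can be computably listed has a computable proper learner,
where ``natural'' is made precise by working on a cone of Turing degrees. We
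give a simpler proof. It consists of one game, in which the first player
presents a sample and the second must answer with a hypothesis that fits it
best. The second player has a winning strategy, and running that strategy is
the learning algorithm. The listing is never consulted, and so the same proof
works whenever the computable hypotheses are dense in the class.
\end{abstract}

\section{Introduction}

A class of binary classifiers is Probably Approximately Correct (PAC) learnable
\cite{Val} exactly when its Vapnik--Chervonenkis dimension \cite{VC} is finite.
To learn such a class it is enough to return, for each training sample, a
hypothesis in the class making the fewest mistakes on that sample. There may,
however, be no algorithm for finding this hypothesis. Agarwal, Ananthakrishnan,
Ben-David, Lechner, and Urner \cite{AABLU} defined \textit{computable} PAC
(CPAC) learning and found a learnable class which can be computably listed but
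has no computable proper learner. The resulting theory has been developed in
\cite{Ste,DKRS,KK}.

The example of \cite{AABLU} is built from a numbering of formulas and proofs.
Akbari and Harrison-Trainor \cite{AHT} explained why some arbitrary choice of
this kind has to occur. They model a natural class by a family $\mc{H}_x$ of
relativizations which depends only on the Turing degree of the oracle $x$, and
they ask what holds \textit{on a cone}, that is, for all sufficiently powerful
$x$. Their main theorem is the following.\footnote{All theorem numbers from
\cite{AHT}, and all comments on that paper, refer to its arXiv version of July
2024.}

\begin{theorem}[Informal, Akbari and Harrison-Trainor]
Every natural PAC-learnable class which can be computably listed has a
computable proper learner with a computable sample size function.
\end{theorem}

\noindent The only earlier proof we know is the original one. It first fixes a
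single index for the listings of the classes $\mc{H}_x$. Then, for each sample,
it uses Martin's cone theorem to make the least empirical risk constant on a
cone. It joins the bases of these infinitely many cones together with the table
of the resulting constants. Finally, it builds a learner which searches the
listing for a hypothesis whose risk matches the table.

We replace all four steps by a single game. Player I names a sample, Player II
writes down a hypothesis, and the two of them jointly write down an oracle $z$.
Player II wins if her hypothesis is a best fit to the sample in $\mc{H}_z$. A
strategy for I commits him to one sample, and II can prepare for one sample. So
II has a winning strategy, and since this strategy handles every sample, it is a
learner. The argument is about as long as the usual proof of the cone theorem
alone. It quotes only Borel determinacy and the classical fundamental theorem of
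statistical learning, both of which also underlie the original proof.

Since our learner does not search a listing, we get more at no extra cost.

\begin{theorem}[Informal]
A natural PAC-learnable class has a computable proper learner if and only if its
computable members are dense in it.
\end{theorem}

\noindent The formal statements are Theorems \ref{thm:main} and \ref{thm:dense}.
The second answers Questions 5.3 and 5.5 of \cite{AHT} for Borel families. It
conflicts with Theorem 5.1 of \cite{AHT}, and in Section \ref{sec:negative} we
check directly that the counterexample proposed there does have a computable
learner.

We must also make one assumption explicit. The proof of the main theorem in
\cite{AHT} uses that the family is Borel, although the statement does not say
so. We prove the theorem for Borel families in ZFC, and for all families under
the Axiom of Determinacy. With neither assumption the statement is false
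(Proposition \ref{prop:choice}).

Our game is a variant of the one in Martin's proof of the cone theorem
\cite{Mar68}, and the device of controlling the degree of a run by playing an
oracle which computes the opponent's strategy is his. It is also well known that
determinacy can make computations uniform: see Martin's lemma on pointed trees
\cite[Lemma 3.5]{MSS} and the computable uniformization lemma in Lutz and
Siskind \cite[Lemma 2.5]{LS}. Those lemmas give uniformity in the oracle. We
need uniformity in the sample, and obtain it by letting the opponent choose the
sample. Learners were extracted from winning strategies in different games, for
the study of learning rates, by Bousquet, Hanneke, Moran, van Handel, and
Yehudayoff \cite{BHMHY}.

\section{Preliminaries and notation}

\subsection{Statistical learning theory}

A \textit{hypothesis} is an element $h$ of Cantor space $2^\N$, and a
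\textit{hypothesis class} is a set $\mc{H} \subseteq 2^\N$. A \textit{sample} is
a nonempty finite sequence of pairs $(n,\ell) \in \N \times \{0,1\}$, and
$\mc{S}$ is the set of samples. The \textit{empirical risk} $L_S(h)$ is the
fraction of the entries $(n,\ell)$ of $S$ with $h(n) \neq \ell$. For a
distribution $\mc{D}$ on $\N \times \{0,1\}$, we write $L_{\mc{D}}(h)$ for the
probability that $h(n) \neq \ell$.

\begin{definition}
A \textit{learner} is a map $A \colon \mc{S} \to 2^\N$. It \textit{learns}
$\mc{H}$ with \textit{sample size function} $m$ if for all rational
$\epsilon,\delta \in (0,1)$, all $k \geq m(\epsilon,\delta)$, and all $\mc{D}$,
\[ \Pr_{S \sim \mc{D}^k}\Big[ L_{\mc{D}}(A(S)) \leq \inf_{h \in \mc{H}}
L_{\mc{D}}(h) + \epsilon \Big] \geq 1-\delta. \]
It is \textit{proper} if its values lie in $\mc{H}$, and it is an
\textit{empirical risk minimizer (ERM)} if moreover $A(S)$ always minimizes
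$L_S$ over $\mc{H}$. The class is \textit{PAC-learnable} if some proper learner
learns it.
\end{definition}

A PAC-learnable class is nonempty. Since $L_S$ takes only finitely many values,
it attains a minimum on such a class. The \textit{VC dimension} of $\mc{H}$ is
the supremum of the sizes of the finite subsets of $\N$ on which $\mc{H}$
realizes every labeling.

\begin{theorem}[Fundamental theorem of statistical learning, see
{\cite[Theorems 6.7 and 6.8]{SB}}]\label{thm:fundamental}
A nonempty class is PAC-learnable if and only if its VC dimension $d$ is finite.
In that case every ERM learns it with sample size function
$\lceil C(d+1/\delta)/\epsilon^2 \rceil$, where $C$ is an absolute integer
constant.
\end{theorem}

\subsection{Computable learning theory}

Let $\Phi_e^x$ be the $e$th partial $\{0,1\}$-valued function computable from
the oracle $x \in 2^\N$, and let $W_e^x$ be the $e$th $x$-c.e.\ set. A learner
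$A$ is \textit{$x$-computable} if $(S,n) \mapsto A(S)(n)$ is $x$-computable. By
the $s$-$m$-$n$ theorem, this is the same as being able to compute from $S$ an
index $e$ with $A(S) = \Phi_e^x$.

\begin{definition}
A class $\mc{H}$ is:
\begin{enumerate}
\item \textit{properly CPAC$^x$} if some $x$-computable proper learner learns it;
\item \textit{properly SCPAC$^x$} if some $x$-computable proper learner learns it
with an $x$-computable sample size function;
\item \textit{c.e.-represented relative to $x$} if
$\mc{H} = \{\Phi_n^x \mid n \in W_e^x\}$ for some $e$.
\end{enumerate}
We write \textit{improperly} in (1) and (2) when the learner need not be proper.
\end{definition}

The sample size function in Theorem \ref{thm:fundamental} is computable for each
fixed $d$. So, as observed in \cite{Ste}, a PAC-learnable class with an
$x$-computable ERM is properly SCPAC$^x$.

\section{The ``on-a-cone'' setting}

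We write $\leq_T$ for Turing reducibility and $\oplus$ for the join. A statement
about $x$ holds \textit{on a cone} if there is a $b$ such that it holds for all
$x \geq_T b$. In such a statement, all notions of computability are taken
relative to $x$.

\begin{definition}
A family $(\mc{H}_x)_{x \in 2^\N}$ of hypothesis classes is
\textit{degree-invariant} if $\mc{H}_x$ depends only on the Turing degree of
$x$. It is \textit{Borel on a cone} if, for some $b$, the set
$\{(x,h) \mid x \geq_T b \text{ and } h \in \mc{H}_x\}$ is Borel.
\end{definition}

\begin{remark}\label{rem:borel}
Being Borel on a cone is no more than what is used in the proof of
\cite[Theorem 4.1]{AHT}. That proof covers a cone by the sets $R_e$ of those $x$
in the cone with $\mc{H}_x = \{\Phi_n^x \mid n \in W_e^x\}$, and takes each
$R_e$ to be Borel. On that cone, $h \in \mc{H}_x$ is then equivalent to the
Borel condition
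$\exists e\, \exists n\, (x \in R_e \wedge n \in W_e^x \wedge h = \Phi_n^x)$.
\end{remark}

We use games in which Players I and II alternate for infinitely many rounds,
each move being a finite object coded by a natural number. A \textit{strategy}
is a function giving a player's next move from the moves made so far, and we
code it by an element of $2^\N$. When one player follows a strategy, the whole
run can be computed, uniformly, from that strategy and the opponent's moves. A
game is \textit{determined} if one of the players has a winning strategy.

\begin{theorem}[Borel determinacy, Martin \cite{Mar75}]\label{thm:det}
If the set of runs won by II is Borel, then the game is determined.
\end{theorem}

\noindent The Axiom of Determinacy (AD) asserts that all of these games are
determined. We work in ZF when we assume AD, and in ZFC otherwise.

\section{Positive results}

\subsection{C.e.-represented hypothesis classes}

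Here is the main theorem of \cite{AHT}, followed by the whole of the new proof.

\begin{theorem}[{\cite[Theorem 4.1]{AHT}}]\label{thm:main}
Suppose that the family $\mc{H}_x$ is degree-invariant and that, on a cone,
$\mc{H}_x$ is PAC-learnable and c.e.-represented. Assume either that the family
is Borel on a cone or that AD holds. Then $\mc{H}_x$ is properly SCPAC$^x$ on a
cone.
\end{theorem}

\begin{proof}
Let $b$ be the base of a cone on which the assumptions hold. For $z \geq_T b$
and $S \in \mc{S}$, let $B(z,S)$ be the set of minimizers of $L_S$ in
$\mc{H}_z$. This set is nonempty, depends only on $S$ and the degree of $z$, and
consists of $z$-computable functions.

Consider the game in which I plays a sample $S$ and the bits of some
$x \in 2^\N$, while II plays the bits of some $y,h \in 2^\N$:
\[
\begin{array}{c|ccccc}
\text{I}  & S,\ x(0) &              & x(1) &              & \cdots \\
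\text{II} &          & y(0),\ h(0)  &      & y(1),\ h(1)  & \cdots
\end{array}
\]
Put $z = b \oplus x \oplus y$. Player II wins if $h \in B(z,S)$, that is, if
\begin{equation}\label{eq:win}
h \in \mc{H}_z \quad\text{and}\quad \forall e\ \big( \Phi_e^z \in \mc{H}_z
\Longrightarrow L_S(h) \leq L_S(\Phi_e^z) \big).
\end{equation}
Each map $z \mapsto \Phi_e^z$ is continuous on the Borel set where $\Phi_e^z$ is
total, so \eqref{eq:win} is a Borel condition if the family is Borel above $b$.
Thus under either assumption the game is determined.

\textit{Player I has no winning strategy.} Let $\sigma$ be a strategy for I, and
let $S$ be the sample it opens with. Let II play $y = b \oplus \sigma$ and any
$h \in B(y,S)$. Then $y$ computes $\sigma$ and $h$, and therefore computes the
sequence $x$ that $\sigma$ plays in response. So $z \equiv_T y$, whence
$h \in B(z,S)$ and II wins.

\textit{A winning strategy for II is a learner.} By determinacy, II has a winning
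strategy $\tau$. Fix any $x \geq_T b \oplus \tau$. For each sample $S$, let
$A(S)$ be the hypothesis $h$ that $\tau$ plays when I plays $S$ and $x$. Since
$x$ computes $\tau$, the learner $A$ is $x$-computable, and so is the sequence
$y$ in each of these runs. Thus $z \equiv_T x$ in each run, and as $\tau$ wins,
$A(S) \in B(z,S) = B(x,S)$. So $A$ is an $x$-computable ERM for $\mc{H}_x$, and
$\mc{H}_x$ is properly SCPAC$^x$ by Theorem \ref{thm:fundamental}.
\end{proof}

The rest of the paper records by-products of this proof and examines its
assumptions.

\begin{remark}\label{rem:general}
The construction of $A$ used only three facts about the sets
$B(z,S) \subseteq 2^\N$, for $z \geq_T b$:
\begin{enumerate}
\item they depend only on $S$ and the degree of $z$;
\item each has a $z$-computable member (for II to play against $\sigma$);
\item the relation $h \in B(z,S)$ is Borel, or AD holds.
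\end{enumerate}
For any sets with these properties it gives, for all $x$ on a cone, an
$x$-computable $A$ such that $A(S) \in B(x,S)$ for every $S$.
\end{remark}

\subsection{Hypothesis classes in which the computable hypotheses are dense}

The $x$-computable members of $\mc{H}$ are \textit{dense} in $\mc{H}$ if every
finite labeling realized by a member of $\mc{H}$ is realized by an
$x$-computable member.

\begin{theorem}\label{thm:dense}
Suppose that the family $\mc{H}_x$ is degree-invariant and PAC-learnable on a
cone. Assume either that it is Borel on a cone or that AD holds. The following
are equivalent:
\begin{enumerate}
\item on a cone, the $x$-computable members of $\mc{H}_x$ are dense in $\mc{H}_x$;
\item on a cone, $\mc{H}_x$ is properly SCPAC$^x$;
\item on a cone, $\mc{H}_x$ is properly CPAC$^x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). For $z$ on a cone, the minimum of $L_S$ over $\mc{H}_z$ is attained
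at a $z$-computable member. So the set $B(z,S)$ of minimizers has a
$z$-computable member and is still defined by \eqref{eq:win}. Remark
\ref{rem:general} gives an $x$-computable ERM on a cone, and hence (2). Clearly
(2) implies (3).

That (3) implies (1) is a known observation; see \cite[Section 3]{KK}. Given
$g \in \mc{H}_x$ and $n \geq 1$, take the uniform distribution on
$\{(i,g(i)) \mid i < n\}$ and take $\epsilon < 1/n$. On some sample the learner
must return a hypothesis of error less than $1/n$. This hypothesis is an
$x$-computable member of $\mc{H}_x$ which agrees with $g$ below $n$.
\end{proof}

Condition (1) holds whenever $\mc{H}_x$ consists of $x$-computable functions,
however complicated its set of indices. So, for these families, there is no
$\Sigma^0_2$-represented counterexample of the kind sought in
\cite[Question 5.3]{AHT}. Question 5.5 there asks whether density suffices for
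$\Pi^0_2$-represented classes, and for PAC-learnable classes it does.

\subsection{Closed and arbitrary hypothesis classes}

The same game yields the other two positive theorems of \cite{AHT}. Here we quote
two more results, which are not needed above. The first is Novikov's theorem
that a Borel subset of $2^\N \times 2^\N$ with compact vertical sections has a
Borel projection to the first coordinate \cite[Theorem 28.8]{Kec}. The second is
the relativization of a theorem of Delle Rose, Kozachinskiy, Rojas, and Steifer
\cite{DKRS}: if, for some $d$, an $x$-computable function assigns to each
$(d+1)$-tuple of points a labeling not realized by $\mc{H}$, then $\mc{H}$ is
improperly SCPAC$^x$.

\begin{corollary}[{\cite[Theorems 4.2 and 4.5]{AHT}}]
Suppose that the family $\mc{H}_x$ is degree-invariant and PAC-learnable on a
cone.
\begin{enumerate}
\item If it is Borel on a cone and each $\mc{H}_x$ is closed, then $\mc{H}_x$ is
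properly SCPAC$^x$ on a cone.
\item Under AD, $\mc{H}_x$ is improperly SCPAC$^x$ on a cone.
\end{enumerate}
\end{corollary}

\begin{proof}
Let the only member of $B(z,S)$ be the constant function $1$ if some
$g \in \mc{H}_z$ has $L_S(g) = 0$, and the constant function $0$ otherwise. In
case (1) this relation is Borel, for $z$ on a cone, by Novikov's theorem. So in
both cases Remark \ref{rem:general} shows that, on a cone, $x$ can decide which
finite labelings are realized by $\mc{H}_x$.

We finish as in \cite{AHT}. For (1), choose a realized labeling of the points of
$S$ with the least empirical risk, and extend it to all of $\N$ one point at a
time, keeping it realized. The limit lies in the closed set $\mc{H}_x$, so this
is an $x$-computable ERM. For (2), let $d$ be the VC dimension of $\mc{H}_x$.
Every $(d+1)$-tuple has an unrealized labeling, and $x$ can find one.
\end{proof}

\section{Negative results}\label{sec:negative}

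We first show that Theorem \ref{thm:main} needs some assumption of definability
or determinacy. We use a form of the halting problem example from
\cite[Section 3]{AHT}, which goes back to \cite{AABLU}, and make it
degree-invariant by the axiom of choice.

\begin{proposition}[ZFC]\label{prop:choice}
There is a degree-invariant family such that, for every $x$, the class
$\mc{H}_x$ is PAC-learnable and c.e.-represented relative to $x$, but not
properly CPAC$^x$.
\end{proposition}

\begin{proof}
Choose one member of each Turing degree, and let $K_x$ be the halting problem
relative to the member chosen from the degree of $x$. Then $K_x$ is $x$-c.e.\
but not $x$-computable. Let $\mc{H}_x$ consist of the characteristic functions
of the singletons $\{e\}$ with $e \in K_x$. This family is degree-invariant, and
$\mc{H}_x$ is c.e.-represented relative to $x$ and has VC dimension $1$.

Suppose that an $x$-computable proper learner $A$ learns $\mc{H}_x$ with sample
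size function $m$. Fix a positive integer $k \geq m(1/2,1/2)$, and let $S_e$
consist of $k$ copies of $(e,1)$. If $e \in K_x$, then the guarantee for the
distribution concentrated on $(e,1)$ forces $A(S_e)(e) = 1$. If $e \notin K_x$,
then $A(S_e)(e) = 0$ because $A$ is proper. So $x$ computes $K_x$, a
contradiction.
\end{proof}

Next, Theorem 5.1 of \cite{AHT} asserts that some degree-invariant Borel family
of PAC-learnable classes of $x$-computable functions is not CPAC-learnable on
any cone. This is incompatible with Theorem \ref{thm:dense}, so we examine the
proposed family directly.

\begin{remark}
The example has domain $\mathbb{Q}$. For irrational $r$, let $t_r(q) = 1$ if
$q > r$ and $t_r(q) = 0$ otherwise. The family is
$\mc{H}_x = \{t_r \mid t_r \equiv_T x\}$.

Fix $x$ and one $t_r \in \mc{H}_x$. The translates $t_{r+p}(q) = t_r(q-p)$, for
$p \in \mathbb{Q}$, belong to $\mc{H}_x$ and are uniformly $x$-computable.
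Thresholds label $k$ distinct rationals in exactly $k+1$ ways, and since
$r + \mathbb{Q}$ is dense, the translates realize all of these labelings. Given
a sample with $k$ distinct points, run through the translates until all $k+1$
labelings have appeared, and return a translate of least empirical risk among
those seen. This is an $x$-computable ERM, so $\mc{H}_x$ is properly SCPAC$^x$
for every $x$. The gap in the argument of \cite{AHT} is that it selects the
lexicographically least member of an infinite set of learners, and such a set
need not have a least member.
\end{remark}

Finally, both our proof and the original one rest on Borel determinacy. We have
not determined how much of it is necessary.

\begin{question}
Does Theorem \ref{thm:main} for Borel families imply Borel determinacy over a
weak base theory?
\end{question}

\end{document}
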